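# Polynomial-Time Covariance Estimation in Noisy Gaussian Graphical Models of Arbitrary Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model observed in white noise has covariance $\Sigma=C^{-1}+\sigma^2\mathrm{Id}$, where $C$ is sparse. We study the estimation of $\Sigma$ when the graph of $C$ is unknown and has treewidth $w$, and $C^{-1}$ may be arbitrarily close to singular. We show that $n(w+\sqrt n)/\varepsilon^2$ samples suffice to reach total variation error $\varepsilon$ in dimension $n$, up to powers of $\log(n\kappa/\varepsilon)$, where $\kappa$ is the condition number of $\Sigma$. The estimator returns a covariance matrix, not a graph. Its running time, in real arithmetic, is bounded by a polynomial that does not depend on $w$. The term $nw$ is necessary for every estimator. Under the planted clique conjecture, the exponent of the term $n^{3/2}$ is necessary for polynomial-time estimators. Under this conjecture, a polynomial gap between statistical and computational sample sizes therefore exists below treewidth $\sqrt n$ and closes at that value. The method finds separators through graph Laplacians built from resolvents of $\Sigma$, and merges local estimates by a Bregman proximity step.

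## 1 Introduction

Many problems in network inference and in signal processing over graphs lead to independent observations of a centered Gaussian vector of $\mathbb R^n$ with covariance
$$\Sigma=C^{-1}+\sigma^2\,\mathrm{Id},\tag{1}$$
where the precision matrix $C$ is supported on an unknown sparse graph. Benfenati, Chouzenoux and Pesquet [1] proposed a nonconvex penalized likelihood for this model. They allow $C^{-1}$ to have very small eigenvalues, so as to describe signals that are almost of low rank, and they prove that the cluster points of their algorithm are critical points. This leaves open how much any efficient method can gain from the graph structure in this regime.

Without structure, about $n^2/\varepsilon^2$ samples are needed to reach total variation error $\varepsilon$. The usual way to do better is to find the graph first. In Model (1) this can be impossible, since a variable whose variance is far below $\sigma^2$ is effectively hidden.

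Earlier guarantees avoid this difficulty in various ways. Corrected regression handles noise under restricted eigenvalue conditions [2], and convex programming handles hidden variables under incoherence conditions [3]. Without noise, trees are learned from $O(n\log n/\varepsilon^2)$ samples with no assumption on the parameters [4]. The identifiability of noisy trees is studied in [5]. For treewidth $w$, the separator searches of [6,7] take time exponential in $w$. For latent-tree Ising models, a polynomial-time method using about $n^{14}$ samples is given in [8], where the existence of a statistical–computational gap is raised as a question. We know of no published polynomial-time estimator with a subquadratic sample size for (1) on all planar graphs.

The main goal of this paper is to determine the polynomial-time sample complexity of (1) for every treewidth. From $N\ge cn\log^2n$ samples, we compute $\widehat\Sigma$ such that, with probability at least $1-1/n$,
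$$\mathrm{KL}(\Sigma\,\|\,\widehat\Sigma)\le c\,\frac{n(w+\sqrt n)}{N}\,\log^{12}(\kappa N).\tag{2}$$
Here $\kappa$ is the condition number of $\Sigma$. It is at most $1+\|C^{-1}\|_{\rm S}/\sigma^2$, whatever the conditioning of $C$. The algorithm needs neither $w$, $\sigma$ nor $\kappa$. We also prove that the term $nw$ is necessary and that, under the planted clique conjecture, the exponent $3/2$ cannot be lowered in polynomial time.

The main new tool is Theorem 1. It gives a family of graph Laplacians which are all small on every low-rank cut, and which together certify that two sets of variables have few significant conditional canonical correlations. Several ingredients come from elsewhere. Measuring cuts by ranks is the idea behind rank-width [9], and conjugation by exponential weights goes back to Combes and Thomas [10]. Debiasing by Taylor terms computed on independent samples is used in [11]. Overlapping bisection appears in spill trees [12]. Lemma 4 adapts an oracle argument of [13] to the log-determinant divergence.

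The paper is organized as follows. Section 2 constructs the Laplacians. Section 3 estimates them from data and proves (2). Section 4 applies the result to Model (1) and establishes the lower bounds. Section 5 concludes.

*Notation:* The letter $c$ denotes positive absolute constants which may change from line to line. The Frobenius, spectral and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm S}$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. We write $[M,M']=MM'-M'M$, $D_z=\operatorname{Diag}(z)$ and $\widetilde M=M\oplus M$. KL and TV denote the Kullback–Leibler divergence and the total variation distance; a covariance matrix stands for the corresponding centered Gaussian law. Running times count real arithmetic operations, elementary functions, eigendecompositions and random draws. Bit precision is not tracked.

The *soft rank* of a matrix with singular values $(s_l)$ is
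$$\operatorname{sr}(M)=\sum_l\min(1,s_l^2)=\min_P\big(\operatorname{rank}P+\|M-P\|_{\rm F}^2\big).$$
It does not increase when passing to a submatrix, and the second expression gives
$$\operatorname{sr}(UMW)\le\max(1,\|U\|_{\rm S}\|W\|_{\rm S})^2\operatorname{sr}(M),\qquad \operatorname{sr}\Big(\sum_{j=1}^mM_j\Big)\le m\sum_{j=1}^m\operatorname{sr}(M_j).\tag{3}$$

## 2 Resolvent Approach

### 2.1 Separation Rank

Only one property of Model (1) will be used.

**Definition 1.** A positive definite matrix $\Sigma$ has *separation rank at most $w$* if every index set $V$ with $|V|\ge2$ has a partition $(V_1,V_2)$ such that $|V_1|,|V_2|\ge|V|/3$ and $\operatorname{rank}\Sigma_{V_1V_2}\le w$.

**Lemma 1.** *Let $C$ be positive definite with a graph of treewidth at most $w$. Let $\Sigma$ be the sum of a principal submatrix of $C^{-1}$ and a nonnegative diagonal matrix. Then $\Sigma$ has separation rank at most $w+1$.*

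*Proof.* Given $V$, some bag $Z$ of a tree decomposition, with $|Z|\le w+1$, is such that each component of the graph minus $Z$ contains at most $|V|/2$ elements of $V$ [14]. The traces on $V$ of these components, together with the singletons of $Z\cap V$, partition $V$ into sets of size at most $|V|/2$. These sets can be grouped into $V_1,V_2$ of size at least $|V|/3$.

Let $Y=C^{-1}$. Given the variables of $Z$, the conditional covariance between $V_1$ and $V_2$ vanishes. Hence $\Sigma_{V_1V_2}=Y_{V_1Z}Y_{ZZ}^{-1}Y_{ZV_2}$. ∎

### 2.2 A Family of Laplacians

Fix $V$ of size $k\ge2$. For $t\in[0,+\infty)^V$ and $y\in\mathbb R^V$, set
$$R_t=D_t^{1/2}(\Sigma_{VV}+D_t)^{-1}D_t^{1/2},\qquad A=e^{D_y}R_te^{-D_y},$$
$$\Omega=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad G_{t,y}=(\mathrm{Id}+\Omega)^{-1}.\tag{4}$$
We have $0\preceq R_t\preceq\mathrm{Id}$. Since $\Omega$ is skew-symmetric, $G_{t,y}$ is normal and $\|G_{t,y}\|_{\rm S}\le1$.

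A *profile* is a vector $x\in\{-\frac12+\frac ik:0\le i\le k\}^V$. It splits $V$ into
$$I=\{i:x_i=\tfrac12\},\qquad J=\{i:x_i=-\tfrac12\},\qquad B=V\setminus(I\cup J).$$
Let $\tau\ge1$ be an integer. Let $\Lambda$ be a set of $q$ powers of two such that the intervals $[a,2a)$, $a\in\Lambda$, cover $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. For $a,b\in\Lambda$, let $t(a,b)$ be equal to $a$ on $I$, to $b$ on $J$ and to $0$ on $B$. Define the symmetric matrix $L_x$ by
$$z^\top L_xz=\frac1{q^2\tau}\sum_{a,b\in\Lambda}\ \sum_{s=0}^{\tau-1}\big\|[\widetilde D_z,G_{t(a,b),sx}]\big\|_{\rm F}^2.\tag{5}$$
Expanding the commutators entrywise shows that $L_x$ is a graph Laplacian:
$$z^\top L_xz=\sum_{i,j}\omega_{ij}(z_i-z_j)^2,\qquad\omega_{ij}\ge0,\qquad\sum_{i,j}\omega_{ij}\le2k.\tag{6}$$

When $I$ and $J$ are nonempty, let $\Sigma'$ be the conditional covariance of the variables of $I\cup J$ given those of $B$, and set
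$$\Gamma=(\Sigma'_{II})^{-1/2}\,\Sigma'_{IJ}\,(\Sigma'_{JJ})^{-1/2}.$$
The singular values of $\Gamma$ are the canonical correlations between $I$ and $J$ given $B$.

**Theorem 1.** *Let $x$ be a profile with $I$ and $J$ nonempty.*

*(i) If $z\in\{-1,1\}^V$ encodes a partition $(V_1,V_2)$ with $\operatorname{rank}\Sigma_{V_1V_2}\le w$, then $z^\top L_xz\le16w$.*

*(ii) $\operatorname{sr}(e^\tau\Gamma)\le c\,q^4\tau^2\,x^\top L_xx$.*

Thus, correlations as small as $e^{-\tau}$ are counted at a cost which is only polynomial in $\tau$. Before proving this result, we establish two lemmas.

**Lemma 2.** *For every $t$,*
$$\operatorname{sr}\big((e^\tau-1)(R_t)_{IJ}\big)\le30\,\tau\sum_{s=0}^{\tau-1}\big\|[\widetilde D_x,G_{t,sx}]\big\|_{\rm F}^2.$$

*Proof.* Let $A_s,\Omega_s,G_s$ be the matrices in (4) for $y=sx$, with $s$ real. Set $\phi(s)=\|[\widetilde D_x,G_s]\|_{\rm F}$ and $\Theta=(-\mathrm{Id})\oplus\mathrm{Id}$.

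The derivatives of $A_s$ and $A_s^\top$ are $[D_x,A_s]$ and $-[D_x,A_s^\top]$. Hence $\dot\Omega_s=\Theta[\widetilde D_x,\Omega_s]$. Moreover $\Theta\Omega_s\Theta=-\Omega_s$, so that $G_s\Theta=\Theta G_s^\top$. It follows that
$$\dot G_s=-\Theta\,G_s^\top[\widetilde D_x,\Omega_s]G_s,\qquad[\widetilde D_x,G_s]=-G_s[\widetilde D_x,\Omega_s]G_s.$$
Since $G_s$ is normal, these two matrices have the same Frobenius norm:
$$\|\dot G_s\|_{\rm F}=\phi(s).\tag{7}$$

As $|x_i-x_j|\le1$, we have $\|[\widetilde D_x,\dot G_s]\|_{\rm F}\le\phi(s)$. Gronwall's inequality gives $\phi(s+u)\le e^u\phi(s)$ for $u\ge0$. Integrating (7) and using the Cauchy–Schwarz inequality, we obtain
$$\|G_\tau-G_0\|_{\rm F}^2\le(e-1)^2\Big(\sum_{s=0}^{\tau-1}\phi(s)\Big)^2\le3\tau\sum_{s=0}^{\tau-1}\phi(s)^2.$$

Let $E=\Omega_\tau-\Omega_0$. Then $G_\tau E=(G_0-G_\tau)(\mathrm{Id}+\Omega_0)$, and $\|\mathrm{Id}+\Omega_0\|_{\rm S}^2\le2$ because $\|\Omega_0\|_{\rm S}\le1$. In addition,
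$$G_\tau^\top G_\tau=(\mathrm{Id}+\Omega_\tau\Omega_\tau^\top)^{-1}\succeq(3\,\mathrm{Id}+2EE^\top)^{-1}.$$
Denoting by $(s_l)$ the singular values of $E$, we deduce that
$$\frac{\operatorname{sr}(E)}5\le\sum_l\frac{s_l^2}{3+2s_l^2}\le\|G_\tau E\|_{\rm F}^2\le2\|G_\tau-G_0\|_{\rm F}^2.$$
Finally, $(A_\tau-A_0)_{IJ}=(e^\tau-1)(R_t)_{IJ}$ is a submatrix of $E$. ∎

**Lemma 3.** *There exist matrices $U_a$ and $W_{a,b}$, of spectral norm at most $3/\sqrt2$, such that*
$$\Gamma=-\sum_{a,b\in\Lambda}U_a\,(R_{t(a,b)})_{IJ}\,W_{a,b}.$$

*Proof.* Let $H_a=\Sigma'_{JJ}-\Sigma'_{JI}(\Sigma'_{II}+a\,\mathrm{Id})^{-1}\Sigma'_{IJ}$. Since $t(a,b)$ vanishes on $B$, block inversion gives
$$(R_{t(a,b)})_{IJ}=-\sqrt{ab}\,(\Sigma'_{II}+a\,\mathrm{Id})^{-1}\,\Sigma'_{IJ}\,(H_a+b\,\mathrm{Id})^{-1}.$$
The spectra of $\Sigma'_{II}$ and $H_a$ lie in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$, and $H_a\preceq\Sigma'_{JJ}$.

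Let $\chi_a$ be equal to $1$ on $[a,2a)$ and to $0$ elsewhere. The function $\psi_a(\lambda)=\chi_a(\lambda)(\lambda+a)/\sqrt{a\lambda}$ is bounded by $3/\sqrt2$. The matrices
$$U_a=\psi_a(\Sigma'_{II}),\qquad W_{a,b}=\psi_b(H_a)\,H_a^{1/2}(\Sigma'_{JJ})^{-1/2}$$
therefore have the required norms, and
$$-U_a(R_{t(a,b)})_{IJ}W_{a,b}=\chi_a(\Sigma'_{II})(\Sigma'_{II})^{-1/2}\,\Sigma'_{IJ}\,\chi_b(H_a)(\Sigma'_{JJ})^{-1/2}.$$
Summing over $b$ and then over $a$ yields $\Gamma$. ∎

*Proof of Theorem 1.* (i) The matrix $[D_z,\Sigma_{VV}]$ has rank at most $2w$. Diagonal matrices commute with $D_z$, and $[D,M^{-1}]=-M^{-1}[D,M]M^{-1}$ for every $D$ and every invertible $M$. Hence $[D_z,A]$ has rank at most $2w$, and $[\widetilde D_z,G_{t,y}]$ has rank at most $4w$. The spectral norm of the latter is at most $2$, so each term in (5) is at most $16w$.

(ii) By Lemma 3, (3) and the inequality $e^\tau\le2(e^\tau-1)$,
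$$\operatorname{sr}(e^\tau\Gamma)\le81\,q^2\sum_{a,b\in\Lambda}\operatorname{sr}\big((e^\tau-1)(R_{t(a,b)})_{IJ}\big).$$
Lemma 2 and (5) give the result. ∎

## 3 Proximal Recursive Approach

Let $n\ge2$, let $\Sigma$ have separation rank at most $w$, and let $N$ independent samples of $\mathcal N(0,\Sigma)$ be given. Set
$$d=\lceil50\log n\rceil,\quad N_0=\Big\lfloor\frac N{2d+1}\Big\rfloor,\quad\eta_k=44\sqrt{\frac{k\log n}{N_0}},\quad\tau_k=\Big\lfloor\log\frac1{4\eta_k}\Big\rfloor.$$
We assume that $\eta_n\le1/11$, which holds when $N\ge cn\log^2n$. Then $\tau_k\ge1$ and
$$4\eta_k\le e^{-\tau_k}\le11\eta_k.\tag{8}$$

Let $S_0,\dots,S_{2d}$ be the empirical second-moment matrices of disjoint batches of size $N_0$. Let $\Lambda$ be the set of powers of two in $[\lambda_{\min}(S_0)/4,\,2\lambda_{\max}(S_0)]$. When working on a set $V$ of size $k$, we write $\eta=\eta_k$, $\tau=\tau_k$, $S=(S_0)_{VV}$, and
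$$\Delta=S^{-1/2}\Sigma_{VV}S^{-1/2}-\mathrm{Id},\qquad\Delta_j=S^{-1/2}(S_j)_{VV}S^{-1/2}-\mathrm{Id}.$$

### 3.1 Estimation of the Laplacians

Substituting $S$ for $\Sigma_{VV}$ in (5) can create a bias of order $k$, up to logarithms. We need an error of order $\sqrt k$.

Fix $(t,y)$ with $\|y\|_\infty\le\tau/2$. Let $R^\circ$ and $G^\circ$ be given by (4) with $S$ in place of $\Sigma_{VV}$. The matrices
$$F=S^{1/2}(S+D_t)^{-1}D_t^{1/2},\qquad H=S^{1/2}(S+D_t)^{-1}S^{1/2}$$
have spectral norm at most one. Set
$$U=\begin{pmatrix}0&-e^{-D_y}\\e^{D_y}&0\end{pmatrix}\widetilde F^\top,\qquad W=\widetilde F\begin{pmatrix}e^{-D_y}&0\\0&e^{D_y}\end{pmatrix},\qquad E=WG^\circ U-\widetilde H.$$
Then $\|U\|_{\rm S}\|W\|_{\rm S}\le e^\tau$ and $\|E\|_{\rm S}\le2e^\tau\le1/(2\eta)$.

Suppose that $\|\Delta\|_{\rm S}\le\eta$. The Woodbury identity gives $R_t=R^\circ-F^\top\Delta(\mathrm{Id}+H\Delta)^{-1}F$. A second application of it gives
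$$G_{t,y}=G^\circ+G^\circ U\widetilde\Delta(\mathrm{Id}-E\widetilde\Delta)^{-1}WG^\circ.\tag{9}$$
We truncate the Neumann series in (9) and give each factor its own argument:
$$\mathcal G(M_1,\dots,M_d)=G^\circ+\sum_{i=1}^dG^\circ U\,\widetilde M_1E\widetilde M_2\cdots E\widetilde M_i\,WG^\circ.$$
If all arguments have spectral norm at most $\eta$, the $i$-th term has spectral norm at most $2^{-i-1}$. In that case,
$$\|\mathcal G(M_1,\dots,M_d)\|_{\rm S}\le\tfrac32,\qquad\|\mathcal G(\Delta,\dots,\Delta)-G_{t,y}\|_{\rm S}\le2^{-d-1}.\tag{10}$$

Let $\widehat L_x$ be the symmetric matrix defined as in (5), with each squared norm replaced by
$$\big\langle[\widetilde D_z,\mathcal G(\Delta_1,\dots,\Delta_d)],\ [\widetilde D_z,\mathcal G(\Delta_{d+1},\dots,\Delta_{2d})]\big\rangle.\tag{11}$$
It depends only on the data.

**Proposition 1.** *With probability at least $1-1/n$, the following holds for every nonempty $V$, every profile $x$ on $V$, and every $X\succeq0$ with unit diagonal:*
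$$\|\Delta\|_{\rm S}\le\eta,\qquad\|\widehat L_x\|_{\rm F}\le9k,\qquad|\langle\widehat L_x-L_x,X\rangle|\le c\sqrt k.$$

*Proof.* Set $u=16k\log n$ and $\nu=\sqrt{u/N_0}=\eta/11$. We use two standard bounds, each of which fails with probability at most $2e^{-u}$. The singular value bound for Gaussian matrices [15] gives
$$(1-5\nu)\Sigma_{VV}\preceq(S_j)_{VV}\preceq(1+5\nu)\Sigma_{VV}.\tag{12}$$
For a symmetric matrix $M$ independent of $S_j$, with $\overline M=\Sigma_{VV}^{1/2}M\Sigma_{VV}^{1/2}$, the Gaussian chaos bound [16, Example 2.12] gives
$$|\langle M,(S_j-\Sigma)_{VV}\rangle|\le2\nu\|\overline M\|_{\rm F}+2\nu^2\|\overline M\|_{\rm S}\le4\nu\sqrt k\,\|\overline M\|_{\rm S}.\tag{13}$$
If (12) holds for all $j$, then $\Delta$ and all the $\Delta_j$ have spectral norm at most $\eta$.

Fix $V$, $x$ and $z\in\{-1,0,1\}^V$, and write $z^\top\widehat L_xz=\Phi(\Delta_1,\dots,\Delta_{2d})$. The function $\Phi$ is affine in each argument. Replacing the arguments by $\Delta$ one at a time gives
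$$\Phi(\Delta_1,\dots,\Delta_{2d})-\Phi(\Delta,\dots,\Delta)=\sum_{j=1}^{2d}\langle Y_j,\Delta_j-\Delta\rangle,\tag{14}$$
where $Y_j$ is symmetric and depends on the data only through $S_0,\dots,S_{j-1}$.

We require (12) for all $(V,j)$, and (13) with $M=S^{-1/2}Y_jS^{-1/2}$ for all $(V,x,z,j)$. For a given $k$, each family has at most $n^k(k+1)^k3^k(2d+1)\le n^{12k}$ members. The total failure probability is thus at most $\sum_{k\ge1}4n^{-4k}\le1/n$. We work on the complementary event.

Let $j\le d$. The linear part of $\mathcal G$ in its $j$-th argument maps a matrix $M$ to a matrix of nuclear norm at most
$$\sum_{i\ge j}e^\tau2^{1-i}\|\widetilde M\|_*\le8e^\tau2^{-j}\|M\|_*.$$
In (11), this matrix is paired with a double commutator $[\widetilde D_z,[\widetilde D_z,\mathcal G]]$, whose spectral norm is at most $6$ by (10). Hence $\|Y_j\|_{\rm S}\le48e^\tau2^{-j}\le12\cdot2^{-j}/\eta$. The same bound holds for $Y_{d+j}$.

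Since $\|\overline M\|_{\rm S}\le(1+\eta)\|Y_j\|_{\rm S}$ in (13), the sum (14) is at most $c\sqrt k$ in absolute value. By (10),
$$|\Phi(\Delta,\dots,\Delta)-z^\top L_xz|\le10k2^{-d}\le10.$$
Thus $|z^\top(\widehat L_x-L_x)z|\le c\sqrt k$ on $\{-1,0,1\}^V$. Polarization bounds $|z^\top(\widehat L_x-L_x)z'|$ by $c\sqrt k$ for all sign vectors $z,z'$. Grothendieck's inequality extends the bound to Gram matrices $X$ of unit vectors.

Finally, $\widehat L_x$ has the form (6) with signed weights. By (10), their absolute values sum to at most $2k(3/2)^2$, which gives $\|\widehat L_x\|_{\rm F}\le9k$. ∎

On this event, $\Lambda$ has the covering property of Section 2.2, and $q\le c\log(2\kappa)$.

### 3.2 Search for a Separator

Consider the convex set
$$\mathcal X=\{X\succeq0:\ X_{ii}=1\ (i\in V),\ \ \mathbf 1^\top X\mathbf 1\le k^2/9\}.$$
It has diameter at most $2k$ and contains $X_1=(k\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)/(k-1)$.

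*Rounding.* Given $X\in\mathcal X$, set $\delta_{ij}=2-2X_{ij}$ and $h=\lceil k/50\rceil$. Draw $g\sim\mathcal N(0,X)$, with order statistics $g_{(1)}\le\dots\le g_{(k)}$, until
$$g_{(k+1-h)}-g_{(h)}\ge\tfrac12\qquad\text{and}\qquad(g_i-g_j)^2\le d\,\delta_{ij}\ \text{ for all }i,j.\tag{15}$$

Each draw succeeds with probability at least $1/20$. Indeed, the $\delta_{ij}$ lie in $[0,4]$ and have average at least $16/9$, so a fraction at least $7/27$ of them are at least $1$. The expected fraction of ordered pairs with $|g_i-g_j|\ge1/2$ is therefore at least $0.15$. With probability at least $0.055$, this fraction is at least $0.1$. The first condition in (15) then holds, since otherwise every such pair would contain one of $2(h-1)<k/25$ extreme indices. The second condition fails with probability at most $n^2e^{-d/2}\le n^{-23}$.

Divide $[g_{(h)},g_{(h)}+\frac12]$ into $d$ equal intervals. The interior of one of them, with left endpoint $\alpha$, contains at most $k/d$ of the $g_i$. Clip $2d(g_i-\alpha)-\frac12$ to $[-\frac12,\frac12]$ and round to the nearest profile $x$. Then
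$$|I|,|J|\ge\frac k{50},\qquad|B|\le\frac kd,\qquad(x_i-x_j)^2\le8d^3\delta_{ij}+\frac2{k^2}.\tag{16}$$

*Iteration.* The relevant Laplacian depends on the rounded profile, so we use online gradient descent [17]. Set $\gamma=1/(81k^2)$. For $m=1,\dots,162k^4$, round $X_m$ to a profile $x_m$. Then compute $X_{m+1}\in\mathcal X$ within distance $\gamma/(4k)$ of the projection of $X_m-\gamma\widehat L_{x_m}$ onto $\mathcal X$. At the end, return the profile $x_m$ for which $\langle\widehat L_{x_m},X_m\rangle$ is smallest.

The approximate projections take polynomial time by the ellipsoid method [18]. Indeed, in its affine hull, $\mathcal X$ contains the ball of radius $1/18$ centered at $(17X_1+\mathrm{Id})/18$.

**Proposition 2.** *On the event of Proposition 1, the returned profile satisfies (16) and*
$$\operatorname{sr}(e^\tau\Gamma)\le c\,q^4\tau^2d^3(w+\sqrt k).$$

*Proof.* Let $z$ encode a partition given by Definition 1, and set $X^*=zz^\top\in\mathcal X$. Theorem 1(i) and Proposition 1 give $\langle\widehat L_{x_m},X^*\rangle\le16w+c\sqrt k$ for every $m$. Since projections are nonexpansive,
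$$\|X_{m+1}-X^*\|_{\rm F}^2\le\|X_m-X^*\|_{\rm F}^2-2\gamma\langle\widehat L_{x_m},X_m-X^*\rangle+2\gamma.$$
After summation, the average of $\langle\widehat L_{x_m},X_m-X^*\rangle$ is at most $2$. By Proposition 1 again, the returned pair $(x,X)$ satisfies $\langle L_x,X\rangle\le16w+c\sqrt k$.

Now (6) and (16) give $x^\top L_xx\le8d^3\langle L_x,X\rangle+4/k$. We conclude by Theorem 1(ii). ∎

### 3.3 Proximity Step

Let $\widehat\Sigma_1$ and $\widehat\Sigma_2$ be positive definite estimates on $V_1=I\cup B$ and $V_2=B\cup J$. Let $Q_0$ be the Gaussian law on $V$ obtained by drawing the variables of $V_1$ from $\widehat\Sigma_1$, and then those of $J$ from their conditional law given $B$ under $\widehat\Sigma_2$. With zero padding, its precision matrix is
$$K_0=\widehat\Sigma_1^{-1}+\widehat\Sigma_2^{-1}-\big((\widehat\Sigma_2)_{BB}\big)^{-1}.\tag{17}$$
We define
$$\widehat\Sigma_V=S^{1/2}\,\operatorname{clip}\big(S^{-1/2}K_0^{-1}S^{-1/2}\big)\,S^{1/2},\tag{18}$$
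where $\operatorname{clip}$ projects each eigenvalue onto $[1-\eta,1+\eta]$. This is the log-determinant Bregman proximity operator of an eigenvalue constraint [1, Corollary 1].

The leading constant in the next inequality is exactly one. This prevents errors from being amplified along the recursion.

**Lemma 4.** *Assume that $\|\Delta\|_{\rm S}\le\eta\le1/11$. If $K_*\succ0$ and $\operatorname{rank}(K_*-K_0)\le r$, then*
$$\mathrm{KL}(\Sigma_{VV}\,\|\,\widehat\Sigma_V)\le\mathrm{KL}(\Sigma_{VV}\,\|\,K_*^{-1})+4\eta^2r.$$

*Proof.* By congruence, we may assume that $S=\mathrm{Id}$. Write $\widehat\Sigma=\widehat\Sigma_V$ and $\widehat K=\widehat\Sigma^{-1}$. In an eigenbasis of $K_0$, one checks that $(\widehat\Sigma-\mathrm{Id})/\eta$ is a subgradient of $\|\cdot\|_*$ at $\widehat K-K_0$.

Let $\Pi$ be the orthogonal projector onto $\ker(K_*-K_0)$. Then $M=\operatorname{sign}(K_*-K_0)+\Pi\Delta\Pi/\eta$ is a subgradient at $K_*-K_0$. With $Z=\Delta-\eta M$, monotonicity of the subdifferential gives
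$$\langle\Sigma_{VV}-\widehat\Sigma,\widehat K-K_*\rangle\le\langle Z,\widehat K-K_*\rangle.\tag{19}$$
Moreover, $\|Z\|_{\rm S}\le2\eta$ and $\|Z\|_{\rm F}\le(1+\sqrt2)\eta\sqrt r$.

The map $Y\mapsto\mathrm{KL}(Y\|\widehat\Sigma)-\mathrm{KL}(Y\|K_*^{-1})$ is affine, with gradient $(\widehat K-K_*)/2$. By (19), its value at $\Sigma_{VV}$ is at most its value at $\widehat\Sigma+Z\succ0$. The latter is at most
$$\mathrm{KL}(\widehat\Sigma+Z\,\|\,\widehat\Sigma)\le\tfrac12\|\widehat K^{1/2}Z\widehat K^{1/2}\|_{\rm F}^2\le4\eta^2r.$$
We have used $\|\widehat K\|_{\rm S}\le1.1$ and the inequality $s-\log(1+s)\le s^2$ for $|s|\le1/2$. ∎

**Proposition 3.** *If $\|\Delta\|_{\rm S}\le\eta$, then*
$$\mathrm{KL}(\Sigma_{VV}\|\widehat\Sigma_V)\le\mathrm{KL}(\Sigma_{V_1V_1}\|\widehat\Sigma_1)+\mathrm{KL}(\Sigma_{V_2V_2}\|\widehat\Sigma_2)+e^{-2\tau}\operatorname{sr}(e^\tau\Gamma).$$

*Proof.* Let $P=\mathcal N(0,\Sigma_{VV})$, let $\xi$ be the coordinate vector, and let $\mathcal E$ be the sum of the first two terms on the right. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\Gamma$. Under $P$, the conditional mutual information of $\xi_I$ and $\xi_J$ given $\xi_B$ is $-\frac12\sum_l\log(1-\rho_l^2)$. The chain rule thus gives
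$$\mathrm{KL}(P\|Q_0)\le\mathcal E-\tfrac12\sum_l\log(1-\rho_l^2).\tag{20}$$

Let $r$ be the number of $\rho_l\ge e^{-\tau}$. Let $f_1,f_2\in\mathbb R^r$ be the first $r$ canonical variates of $\xi_I-\mathbb E_P[\xi_I|\xi_B]$ and $\xi_J-\mathbb E_P[\xi_J|\xi_B]$. Let $f_0=\mathbb E_{Q_0}[f_2|\xi_B]$, with linearly dependent components removed, and set $f=(f_0,f_1,f_2)$.

Under $Q_0$, the vectors $f_1$ and $f_2$ are conditionally independent given $f_0$. Under $P$, the pair $(f_1,f_2)$ is independent of $f_0$. The chain rule, applied to the laws of $f$, gives
$$\mathrm{KL}(P^f\|Q_0^f)\ge-\tfrac12\sum_{l\le r}\log(1-\rho_l^2).\tag{21}$$

Let $Q_*$ be obtained from $Q_0$ by replacing the law of $f$ with $P^f$ and keeping the conditional law given $f$. It is a centered Gaussian law whose precision matrix differs from $K_0$ by a matrix of rank at most $3r$. By (20) and (21),
$$\mathrm{KL}(P\|Q_*)=\mathrm{KL}(P\|Q_0)-\mathrm{KL}(P^f\|Q_0^f)\le\mathcal E+\sum_{l>r}\rho_l^2,$$
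since $\rho_l<1/e$ for $l>r$. Lemma 4 adds at most $12\eta^2r$, which is at most $e^{-2\tau}r$ by (8). Finally, $e^{-2\tau}r+\sum_{l>r}\rho_l^2=e^{-2\tau}\operatorname{sr}(e^\tau\Gamma)$. ∎

### 3.4 Estimation Algorithm

**Algorithm 1** (computation of $\widehat\Sigma_V$).

1. If $|V|=1$, return $(S_0)_{VV}$.
2. Compute a profile on $V$ as in Section 3.2, with sets $I$, $B$, $J$.
3. Apply the algorithm to $I\cup B$ and to $B\cup J$.
4. Merge the two estimates by (17) and (18), and return the result.

The estimator $\widehat\Sigma$ is the output for $V=\{1,\dots,n\}$.

**Theorem 2.** *Let $n\ge2$, and let $\Sigma$ have separation rank at most $w$ and condition number $\kappa$. Assume that $N\ge cn\log^2n$. With probability at least $1-1/n$ over the sample, Algorithm 1 runs in expected time polynomial in $n$, $N$ and $\log\kappa$, and*
$$\mathrm{KL}(\Sigma\,\|\,\widehat\Sigma)\le c\,\frac{n(w+\sqrt n)}N\,\log^6(n)\log^2(N)\log^4(2\kappa).$$

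*Proof.* We work on the event of Proposition 1. It covers all sets and profiles, including those selected from the data.

By (16), the two children of a set of size $k$ each have size at most $0.98k$, and their sizes sum to at most $(1+1/d)k$. The recursion therefore has depth at most $d$, and the sizes at each level sum to at most $en$. In particular, the number of calls is $O(n\log n)$, which gives the running time.

A singleton contributes an error of at most $\eta_1^2$. By (8) and Propositions 2 and 3, any other set of size $k$ adds at most
$$c\,\frac{k\log n}{N_0}\,q^4\tau_k^2d^3(w+\sqrt k)$$
to the errors of its children. The sizes of all the sets sum to at most $en(d+1)$. The result follows from $N_0\ge N/(c\log n)$, $\tau_k\le\log N$ and $q\le c\log(2\kappa)$. ∎

**Remark 1.** On the same event, the eigenvalues of $\Sigma^{-1}\widehat\Sigma$ lie in $[5/6,6/5]$. Hence $\|\widehat\Sigma-\Sigma\|_{\rm F}^2\le c\|\Sigma\|_{\rm S}^2\,\mathrm{KL}(\Sigma\|\widehat\Sigma)$. When $\sigma$ is known, this bounds the Frobenius error of $\widehat\Sigma-\sigma^2\mathrm{Id}$ as an estimate of $C^{-1}$.

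## 4 Application to Noisy Graphical Models

### 4.1 Model and Sample Complexity

Fix a known $\sigma>0$. Let $\mathcal M(n,w,\kappa)$ be the set of matrices (1) such that the graph of $C$ has treewidth at most $w$ and $\|\Sigma\|_{\rm S}\le\kappa\sigma^2$. An estimator is *$\varepsilon$-accurate* on a class if $\mathrm{TV}(\Sigma,\widehat\Sigma)\le\varepsilon$ with probability at least $2/3$ for each $\Sigma$ in the class.

We use the *planted clique conjecture* in the following form, in the computational model of Section 1. For every $\beta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(p,1/2)$ from the same graph with a planted clique of size $\lceil p^\beta\rceil$, with sum of error probabilities at most $1/2$ for all large $p$.

**Theorem 3.** *There exists an absolute constant $\varepsilon_0>0$ such that the following holds for large $n$, $1\le w\le n/2$, $\kappa\ge3$ and $\varepsilon\le\varepsilon_0$.*

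*(i) A polynomial-time estimator is $\varepsilon$-accurate on $\mathcal M(n,w,\kappa)$ from $c\,n(w+\sqrt n)\,\varepsilon^{-2}\log^{12}(n\kappa/\varepsilon)$ samples.*

*(ii) With no restriction on time, $c\,nw\,\varepsilon^{-2}\log n$ samples suffice, and $nw/(c\varepsilon^2)$ are necessary.*

*(iii) Assume the planted clique conjecture and fix $\gamma\in(0,1/2)$. No polynomial-time estimator is $\varepsilon$-accurate for all large $n$ with a polynomially bounded sample size $N\le n^{3/2-\gamma}/\varepsilon^2$. This already holds for $\kappa=3$ and forests of maximum degree three.*

Part (i) follows from Lemma 1, Theorem 2 and Pinsker's inequality, after stopping the algorithm at a polynomial time bound. Parts (ii) and (iii) are proved below.

**Remark 2.** Planar graphs, and more generally graphs excluding a fixed minor, have treewidth $O(\sqrt n)$ [19] and $O(n)$ edges. For planar graphs, constant $\varepsilon$ and polynomially bounded $\kappa$, the polynomial-time sample complexity is therefore $n^{3/2+o(1)}$ under the conjecture. By the proof of (ii), $O(n\log n)$ samples suffice without a time restriction. On trees the gap is caused by the noise, since it is absent when $\sigma=0$ [4].

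**Remark 3.** By Lemma 1, Theorem 2 also covers unknown unequal noise variances and hidden vertices. Adding $r$ hidden factors with arbitrary loadings increases the separation rank by at most $r$, with no incoherence condition. The block-diagonal covariance model with rank-one blocks used in [1, Section 5.1] has separation rank at most one: order $V$ by blocks and cut it in the middle.

### 4.2 Statistical Bounds

By scaling, we take $\sigma=1$ from now on. We use the inequality [20]
$$\mathrm{TV}(\Sigma,\Sigma_1)\ge\tfrac1{100}\min\big(1,\|\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}-\mathrm{Id}\|_{\rm F}\big).\tag{22}$$
The next proof follows the method used in [21] for noiseless models.

*Proof of Theorem 3(ii).* Consider the models in which $C$ has at most $s$ nonzero entries. For treewidth $w$, we may take $s=(2w+1)n$. A set on which one density exceeds another has the form $\{\xi:\xi^\top(K-K')\xi<b\}$, where $K=C(\mathrm{Id}+C)^{-1}$ and $K'$ is defined in the same way from $C'$.

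Fix $\xi$ and the two supports. After multiplication by $\det(\mathrm{Id}+C)\det(\mathrm{Id}+C')$, membership is decided by the sign of a polynomial of degree at most $2n+1$ in at most $2s+1$ parameters. There are at most $n^{4s}$ pairs of supports. By Warren's bound on sign patterns [22], these sets have at most $n^{4s}(cnm/s)^{2s+1}$ traces on $m\ge2s+1$ points. Their VC dimension is therefore at most $cs\log n$. The minimum distance estimator then has expected total variation error at most $c\sqrt{s\log n/N}$ [23], which proves the upper bound.

For the lower bound, let $m=w(n-w)$ and
$$C_Z=\mathrm{Id}+\theta\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad Z\in\{-1,1\}^{w\times(n-w)},\qquad\theta\sqrt{2m}\le\tfrac12.$$
The graph has treewidth $w$, and $\Sigma_Z=C_Z^{-1}+\mathrm{Id}$ has its spectrum in $[5/3,3]$. Moreover, $\|\Sigma_Z-\Sigma_{Z'}\|_{\rm F}$ is within a constant factor of $\theta\|Z-Z'\|_{\rm F}$.

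The Varshamov–Gilbert bound provides $2^{m/8}$ sign matrices at mutual Hamming distance at least $m/8$. Take $\theta\sqrt m=c\varepsilon$ with $c$ large. By (22), the corresponding laws are more than $2\varepsilon$ apart in total variation, while their KL divergences are $O(\varepsilon^2)$. Fano's inequality [24] gives $N\varepsilon^2\ge m/c$, and $m\ge nw/2$. ∎

### 4.3 Computational Lower Bound

Planted clique reductions for a single sparse spike go back to [25]. Here the unknown clique is hidden among many simulated ones, so that an accurate estimate must locate most of them. We use the Gaussian rejection kernel of [26]. For some $\mu\le1$ of order $(\log p)^{-1/2}$, this polynomial-time randomized map sends the bit $1$ to $\mathcal N(\sqrt2\mu,1)$ and a fair bit to $\mathcal N(0,1)$, in both cases within total variation distance $O(p^{-3})$.

*Proof of Theorem 3(iii).* Suppose that such an estimator exists. We may assume that $N\ge n$ and $\varepsilon\le1/300$. Given a graph on $p$ vertices, set
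$$k=\lceil p^{(1-\gamma)/2}\rceil,\qquad h=\lfloor p/k\rfloor,\qquad n'=p+hk,\qquad n=4p.$$
Assume first that the graph contains a planted clique $\mathcal K$ of size $k$.

*A Gaussian matrix.* Apply the rejection kernel to each pair $i<j$, obtaining $g_{ij}$. Set $W_{ij},W_{ji}=(g_{ij}\pm g'_{ij})/\sqrt2$ with fresh standard Gaussian variables $g'_{ij}$. Add $h$ groups of $k$ new vertices. Fill all remaining entries with independent Gaussian variables of unit variance, with mean $\mu$ between distinct vertices of the same new group and mean zero elsewhere. Finally, permute the $n'$ indices uniformly at random.

Up to total variation distance $o(1)$, we have $W=\mu M+\Xi$. Here $M$ is the adjacency matrix of $h+1$ disjoint cliques, and $\Xi$ has independent standard Gaussian entries. In this model, given $(M,\Xi)$, the original clique is uniformly distributed among the $h+1$ cliques.

*Samples.* Draw $Z$ and $\Xi'$ in $\mathbb R^{n'\times N}$ with independent standard Gaussian entries, and set $a=1/(3\sqrt N)$. With probability $1-o(1)$, we have $a\|Z\|_{\rm S}\le1$, and we form
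$$(\mathrm{Id}+aW)Z+\Xi'(\mathrm{Id}-a^2Z^\top Z)^{1/2}.$$
Given $Z$, the matrix $a\Xi Z+\Xi'(\mathrm{Id}-a^2Z^\top Z)^{1/2}$ has independent standard Gaussian entries. Up to total variation distance $o(1)$, the columns are thus independent Gaussian vectors with covariance $Y+\mathrm{Id}$, where $Y=(\mathrm{Id}+\theta M)^2$ and $\theta=a\mu$.

Append $n-n'$ independent standard Gaussian coordinates. The covariance becomes $\Sigma=(Y\oplus0)+\mathrm{Id}$. Since $\theta k\le1/6$ for large $p$, we have $\|\Sigma\|_{\rm S}<3$.

*Membership in the closure of the model.* On each clique, $Y=(1-\theta)^2\mathrm{Id}+b\,\mathbf 1\mathbf 1^\top$ with $b=2\theta(1-\theta)+k\theta^2\ge\theta$. For each clique, take a stationary Gaussian Markov chain $\zeta_1,\dots,\zeta_k$ with unit variance and step correlation $1-\delta$, and independent standard Gaussian variables $e_j$. Place $\sqrt b\,\zeta_j+(1-\theta)e_j$ on the vertices of the clique, and $\delta\zeta_j$ on $k$ of the appended coordinates. There are enough of these, since $(h+1)k\le2p\le n-n'$. All other coordinates are independent, with variance $\delta^2$ if appended and variance $1$ otherwise.

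The precision matrix $C_\delta$ of this vector is supported on a forest of maximum degree three, and $C_\delta^{-1}+\mathrm{Id}\to\Sigma$ as $\delta\to0$. The laws of $N$ samples converge in total variation. Hence, with probability at least $2/3-o(1)$, the estimator applied to the simulated sample satisfies $\mathrm{TV}(\Sigma,\widehat\Sigma)\le2\varepsilon$. By (22), this implies $\|\widehat\Sigma-\Sigma\|_{\rm F}\le600\varepsilon$.

*Detection.* Estimate the off-diagonal entries of $M$ by thresholding $\widehat\Sigma$ at $\theta/2$. On the above event, the number of errors is
$$O(\varepsilon^2/\theta^2)=O(p^{3/2-\gamma}\log p)=o(pk).$$
The rows of a clique therefore contain $o(k^2)$ errors on average. Since $\mathcal K$ is uniform among the cliques, with probability at least $2/3-o(1)$ some row $i\in\mathcal K$ contains at most $k/20$ errors.

After undoing the permutation, let $\mathcal K_i$ consist of $i$ and of the original vertices $j$ with $\widehat\Sigma_{ij}>\theta/2$. Declare that a clique is present if some $\mathcal K_i$ has at least $k/2$ vertices and edge density at least $3/4$ in the input graph. For large $p$, a row of $\mathcal K$ with at most $k/20$ errors produces such a set.

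In $G(p,1/2)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, no such set exists. The sum of the error probabilities is thus at most $1/3+o(1)$, which contradicts the conjecture. ∎

## 5 Conclusions

We have shown that noisy Gaussian graphical models of treewidth $w$ can be learned in polynomial time from about $n(w+\sqrt n)/\varepsilon^2$ samples, with only a polylogarithmic dependence on the condition number of the observed covariance. For $w\ge\sqrt n$, this is optimal among all estimators up to logarithmic factors. For smaller $w$, the exponent is optimal among polynomial-time estimators under the planted clique conjecture.

The result has three limitations. The estimate need not itself have the form (1) with a sparse precision matrix. The constants and the degree of the running time have not been optimized, and no numerical performance is claimed. Finally, optimality is over all graphs of a given treewidth. For bounded-degree graphs of treewidth much larger than $\sqrt n$, our bounds leave the polynomial-time sample complexity between $n^{3/2}$ and $nw$.
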